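\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks,breaklinks]{hyperref}

\numberwithin{equation}{section}
\setlist{itemsep=3pt,parsep=0pt,topsep=2pt,partopsep=0pt}

\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Limit and the Price of Learning\\ through a Risk-Averse Agent}
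\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal uses a scoring rule to pay an agent who privately draws observations, one at a time, at a monetary cost \(c\) each. States and signals are finite, the signal distributions are distinct and have full support, and the principal may choose any bounded rule. For an agent with constant absolute risk aversion \(\theta\), we prove that the state can be learned with arbitrarily small error if and only if \(\theta c\leq C\), where \(C\) is the multivariate Chernoff information of one observation. Above this threshold the error stays bounded away from zero, however large the stakes. For \(0<\theta c<C\), with fines allowed and ties resolved in the principal's favour, we find the least expected payment that induces any bounded sampling plan, to first order in the number of observations. Each state has an explicit price per observation. If payments must lie in \([0,B]\), the smallest error decays exponentially in \(B\) for \(0<\theta c<C\), whereas it is at least of order \(1/B\) under risk neutrality. We obtain the exact exponent for binary states, and for any number of states when \(\theta c\) is below every pairwise Bhattacharyya distance.
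\end{abstract}

\section{Introduction}
A reliable forecast usually rests on many pieces of research. Suppose that an investor asks an analyst whether a project will succeed. The analyst can commission one test after another, pays for each, and decides when to stop. The investor sees neither the tests nor their results. She can only promise a payment that depends on the final forecast and the outcome of the project, that is, a \emph{scoring rule}. She might expect that any accuracy can be bought by raising the stakes far enough. We show that this is false once the analyst's risk aversion passes a sharp threshold, and we determine what accuracy costs below the threshold.

Our starting point is \citet{LiuSaona2026}, who introduce risk aversion into the scoring-rule design problem of \citet{LiEtAl2022}. Their agent has exponential utility, pays for information in money, and decides whether to buy one signal. They find the bounded rules that support the highest acquisition cost. They also give an example in which the incentive to buy the signal is not monotone in risk aversion. With a single signal, the accuracy of the forecast is fixed in advance. We keep their preferences and let the agent buy as many signals as they wish.

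Three strands of earlier work are relevant. The first studies contracts under which the agent chooses how much to learn. \citet{Osband1989}, \citet{Clemen2002} and \citet{NeymanNoarovWeinberg2021} consider forecasters who pay for precision or for samples. \citet{WhitmeyerZhang2023} and \citet{Wu2026} allow risk aversion, but subtract the cost of information from utility. In that formulation, \citet{WhitmeyerZhang2023} prove that every Bayes-plausible distribution over interior posteriors can be implemented at finite cost. Monetary costs act differently, because under exponential utility they multiply the agent's disutility. This multiplicative form is classical in moral hazard \citep{GrossmanHart1983,HolmstromMilgrom1987} and in optimal stopping \citep{DenardoRothblum1979}.

The second strand asks when a risk-averse decision maker buys information. The closest paper is \citet{CabralesGossnerSerrano2017}. Their investor may buy one experiment and then take any bet that is fair under the prior \(p\). With exponential utility, the purchase is accepted exactly when \(\theta c\leq D(p)\), where \(D\) is defined in \eqref{eq:D} below. Their condition concerns one purchase and one menu of bets. Ours concerns repeated purchases and holds against every bounded menu that a principal could design.

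The third strand measures the information in large samples. The relevant measures are Chernoff information and R\'enyi divergences when the sample size is fixed \citep{Chernoff1952,MoscariniSmith2002,MuEtAl2021}, and Kullback--Leibler divergences under sequential sampling \citep{Wald1947,LiLiu2026}. \citet{MishraNussbaumWilde2024} show that the multivariate Chernoff information \(C=\max_\alpha D(\alpha)\) is the error exponent for naming a state that is \emph{not} the true one. The same quantity turns out to decide whether an agent can be paid to find the state that is.

In our model there are finitely many states and signals. Each observation costs \(c\), and the agent has constant absolute risk aversion \(\theta\). The principal commits to a bounded scoring rule, the agent samples in private and then reports once, and the payment is made when the state is revealed. We ask three questions.
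\begin{enumerate}
\item Can the principal obtain an arbitrarily accurate forecast?
\item If so, what is the least she must pay in expectation?
\item How accurate a forecast can she obtain when payments lie between \(0\) and a budget \(B\)?
\end{enumerate}

\paragraph{Main results.}
Arbitrary accuracy can be bought if and only if \(\theta c\leq C\) (Theorem~\ref{Threshold}). Above this threshold, the expected number of observations is bounded and the error probability is bounded away from zero, uniformly over all rules. The theorem allows the agent to choose adaptively among finitely many experiments, each of which distinguishes all states. It also covers every smooth concave utility whose absolute risk aversion is everywhere at most the threshold value, or is uniformly above it. In the first case, one family of three-level rules works without any knowledge of the utility, the prior or the experiments.

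Our central result answers the second question for \(0<\theta c<C\), when fines are allowed and the agent must be willing to participate. In state \(i\), the price of an observation is
\[
\pi_i=\frac1\theta\min\Bigl\{\sum_j\alpha_j\KL(P_i\|P_j)\;\Big|\;\alpha\in\Delta(\X),\ D(\alpha)\geq\theta c\Bigr\},
\]
where \(P_j\) is the signal distribution in state \(j\). To first order in the number of observations, no rule pays less than this in any state. Conversely, every bounded sampling plan can be made optimal for the agent at these prices, in all states at once (Theorem~\ref{Price}). This gives the exact leading term of the cost of identifying the state with error \(\varepsilon\) (Corollary~\ref{Accuracy}). The main step is a restriction on the slope of the agent's logarithmic value function that holds under every rule (Lemma~\ref{Slope}).

For the third question, the smallest error is at least of order \(1/B\) under risk neutrality (Proposition~\ref{Neutral}) and exponentially small in \(B\) when \(0<\theta c<C\) (Theorem~\ref{Budget}). Since it does not vanish when \(\theta c>C\), the non-monotonicity noticed by Liu and Saona grows into a separation between three regimes. If \(\theta c\) is positive and below every pairwise Bhattacharyya distance, the smallest error is of exact order \(e^{-\theta B}\). For binary states we find the exponent throughout \(0<\theta c<C\) (Theorem~\ref{Binary}). These rates are achieved by strictly proper rules, however the agent breaks ties.

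Section~\ref{sec:prelim} contains the model and an example. Sections~\ref{sec:threshold}, \ref{sec:price} and~\ref{sec:budget} take the three questions in turn, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Environment and Timing}
The state \(X\) lies in \(\X=\{1,\ldots,m\}\), where \(m\geq2\), and has a common prior \(p\) with \(p_*:=\min_ip_i>0\). Given \(X=i\), observations are independent with distribution \(P_i\) on a finite set \(\Y\). The \(P_i\) are distinct, and \(\rho:=\min_{i,y}P_i(y)>0\). Each observation costs the agent \(c>0\) units of money. We write \(\E_i\) and \(\Pr_i\) for expectation and probability in state \(i\).

A \emph{history} \(h\) is a finite sequence of observations, of length \(|h|\) and likelihood \(P_i(h)\). Let \(L(h):=(p_iP_i(h))_{i\in\X}\). The posterior at \(h\) is the normalisation of \(L(h)\). We denote the history and the posterior after \(n\) observations by \(h_n\) and \(Q_n\). By Bayes' rule,
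\begin{equation}
Q_{n+1,i}\geq\rho\,Q_{n,i}\qquad\text{for every }i.
\label{eq:step}
\end{equation}

A \emph{scoring rule} is a bounded function \(s:\Delta(\X)\times\X\to\R\). The bound is for the principal to choose, and negative payments are allowed until Section~\ref{sec:budget}. After seeing \(s\), the agent chooses a \emph{strategy} \(\sigma\). It consists of an almost surely finite stopping time \(\tau\) and a report \(r\) that depends on \(h_\tau\). The agent's net payoff is \(s(r,X)-c\tau\). The \emph{error} of a strategy is
\[
\err(\sigma):=\E\bigl[1-\max_iQ_{\tau,i}\bigr].
\]
No guess of the state based on the report is wrong with smaller probability, and a truthful report lets the principal attain this probability.

\subsection{Preferences and Properness}
Unless stated otherwise, the agent has utility \(u(z)=-e^{-\theta z}\) with \(\theta>0\). The rule \(s\) \emph{induces} \(\sigma\) if \(\sigma\) maximises expected utility under \(s\). As in \citet{LiuSaona2026}, we use the transformed payments \(A_i(r):=e^{-\theta s(r,i)}\). The agent minimises the expected disutility \(\E[e^{\theta c\tau}A_X(r)]\), and the certainty equivalent of a strategy is
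\[
\CE(s,\sigma):=-\frac1\theta\log\E\bigl[e^{\theta c\tau}A_X(r)\bigr].
\]
Since \(s\) is bounded and the agent can stop at once, every induced strategy has \(\E[e^{\theta c\tau}]<\infty\).

\begin{definition}[\(\theta\)-proper scoring rule]
A rule is \emph{\(\theta\)-proper} if \(q\cdot A(q)\leq q\cdot A(r)\) for all \(q,r\in\Delta(\X)\). It is \emph{strictly \(\theta\)-proper} if equality requires \(r=q\).
\end{definition}

Our lower bounds use neither properness nor the form of the report set. We work with pure strategies, since an optimal mixed strategy is a lottery over optimal pure ones. Under exponential utility, bounded random payments add nothing. Replacing each by its certainty equivalent preserves incentives and payment bounds and weakly lowers the expected payment.

\subsection{Measures of Information}
Let \(d_{ij}:=\KL(P_i\|P_j)\) be the Kullback--Leibler divergence, and let \(d_i:=(d_{ij})_{j\in\X}\). For \(\alpha\in\Delta(\X)\), define
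\begin{equation}
D(\alpha):=-\log\sum_{y}\prod_jP_j(y)^{\alpha_j},
\qquad
P_\alpha(y):=e^{D(\alpha)}\prod_jP_j(y)^{\alpha_j}.
\label{eq:D}
\end{equation}
Direct substitution gives, for every \(\nu\in\Delta(\Y)\),
\begin{equation}
\sum_j\alpha_j\KL(\nu\|P_j)=D(\alpha)+\KL(\nu\|P_\alpha).
\label{eq:gibbs}
\end{equation}
Thus \(D(\alpha)\) is the minimum of the left-hand side over \(\nu\). It is concave in \(\alpha\) and vanishes at each unit vector \(e_i\). The \emph{multivariate Chernoff information} is
\begin{equation}
C:=\max_{\alpha\in\Delta(\X)}D(\alpha)=\min_{\nu\in\Delta(\Y)}\max_j\KL(\nu\|P_j),
\label{eq:C}
\end{equation}
where the second equality is the minimax theorem. The smallest pairwise \emph{Bhattacharyya distance} is \(\beta:=\min_{i\neq j}D(\frac12e_i+\frac12e_j)\). It satisfies \(0<\beta\leq C\).

For \(q\in\R^m_+\), write \(g_\alpha(q):=\prod_jq_j^{\alpha_j}\). We use two properties of this function. First,
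\begin{equation}
\E[g_\alpha(Q_{n+1})\mid h_n]=e^{-D(\alpha)}g_\alpha(Q_n).
\label{eq:eigen}
\end{equation}
This is the martingale property behind the fundamental identity of \citet{Wald1947}. Second, if \(r\) has positive coordinates, the weighted arithmetic--geometric mean inequality gives
\begin{equation}
q\cdot\nabla g_\alpha(r)=g_\alpha(r)\sum_j\alpha_j\frac{q_j}{r_j}\geq g_\alpha(q),
\label{eq:amgm}
\end{equation}
with equality exactly when \(q_j/r_j\) is constant on the support of \(\alpha\). Building a proper rule from the gradient of a concave function follows \citet{Savage1971}. Under risk neutrality, the functions \(g_\alpha\) generate the Cobb--Douglas losses \citep{WilliamsonCranko2023}.

\subsection{Sampling Incentives}
A strategy \emph{reaches} \(h\) if it does not stop at a proper initial segment of \(h\).

\begin{definition}[Deep history]
A history \(h\) is \emph{\(N\)-deep} for a strategy if the strategy reaches \(h\) and then takes at least \(N\) further observations, whatever their values.
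\end{definition}

The next lemma collects four elementary facts. The first says that a long strategy spends almost all of its time at deep histories. The third is Wald's bound on the sample size.

\begin{lemma}[Basic bounds]
\label{Basic}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For any strategy and state, the expected number of times \(n<\tau\) at which \(h_n\) is not \(N\)-deep is at most \(N\rho^{-N}\).
\item If \(\tau\geq n\) surely, then \(\err(\sigma)\leq me^{-\beta n}\).
\item For \(i\neq j\), \(d_{ij}\E_i[\tau]\geq\log\bigl(p_*/\err(\sigma)\bigr)-2\).
\item Let \(u\) be concave and strictly increasing. If truthful reporting is optimal at every belief and every level of sunk cost, then an optimal strategy exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At such a time \(n\), the conditional probability that \(\tau<n+N\) is at least \(\rho^N\). Apply this at the first such time, the \((N+1)\)-th, and so on. The probability that there are more than \(kN\) such times is at most \((1-\rho^N)^k\). Summing over \(k\geq0\) gives the bound.

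(b) The error is at most that of the best guess at time \(n\). Moreover, \(1-\max_iQ_{n,i}\leq\sum_{i<j}\sqrt{Q_{n,i}Q_{n,j}}\). By \eqref{eq:eigen}, the expectation of this sum is at most \(e^{-\beta n}\sum_{i<j}\sqrt{p_ip_j}\leq me^{-\beta n}\).

(c) We may assume that \(\E_i[\tau]<\infty\) and \(t:=\err(\sigma)/p_*<1\). By Wald's identity, \(d_{ij}\E_i[\tau]\) is the divergence between the laws of \(h_\tau\) in states \(i\) and \(j\). The best guess equals \(i\) with probability at least \(1-t\) in state \(i\), and at most \(t\) in state \(j\). By the data-processing inequality, the divergence is at least \((1-t)\log(1/t)-\log2\geq\log(1/t)-2\).

(d) Only the action at each history remains to be chosen. The set of all such plans, including those that need not stop, is compact in the product topology. Let \(U_n\) be the expected utility when paths that have not stopped by time \(n\) are ended there and paid \(\sup s\). Each \(U_n\) is continuous, and \(U_n\) decreases to the true expected utility, which is \(-\infty\) if \(\Pr(\tau=\infty)>0\). The limit is upper semicontinuous and so attains its maximum.
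\end{proof}

For exponential utility and a rule \(s\), define the \emph{value function}
\[
V(q):=\inf_\sigma\sum_iq_i\,\E_i\bigl[e^{\theta c\tau}A_i(r)\bigr],\qquad q\in\R^m_+.
\]
It is finite, nondecreasing, homogeneous of degree one, and positive for \(q\neq0\). Suppose that \(s\) induces \(\sigma\), so that \(\log V(p)=-\theta\CE(s,\sigma)\). Every history \(h\) that \(\sigma\) reaches has positive probability, so the continuation of \(\sigma\) from \(h\) attains \(V(L(h))\). Hence
\begin{align}
V(L(h))&=L(h)\cdot A(r)&&\text{if \(\sigma\) stops at \(h\) and reports \(r\)},\label{eq:stop}\\
V(L(h))&=e^{\theta c\ell}\sum_{w\in\Y^\ell}V(L(hw))&&\text{if \(h\) is \(\ell\)-deep}.\label{eq:deep}
\end{align}

\subsection{A Binary-State Example}
We repeat the experiment in \citet[Section~2.5]{LiuSaona2026}. There are two equally likely states, an observation names the true state with probability \(\frac34\), and \(\theta=\log2\). Their rule with payments in \([0,1]\) buys one observation whenever \(c<\log_2(6/5)\approx0.263\). Here \(C=\log(2/\sqrt3)\), so the critical cost is \(C/\theta\approx0.208\).

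Take \(c=\frac14\) and any scoring rule. Let the \emph{lead} \(k\) be the number of observations naming state \(1\) minus the number naming state \(2\), and put \(f(k):=V(3^{k/2},3^{-k/2})\). If the agent continues at lead \(k\), then \eqref{eq:deep} gives
\[
f(k+1)+f(k-1)=\gamma f(k),\qquad\gamma:=\frac{4\cdot2^{-1/4}}{\sqrt3}\approx1.942.
\]
The ratios \(R_k:=f(k+1)/f(k)\) therefore satisfy \(R_k=\gamma-1/R_{k-1}\) at such leads. Monotonicity and homogeneity of \(V\) keep every ratio in \([1/\sqrt3,\sqrt3]\). The map \(R\mapsto\gamma-1/R\) is increasing, and ten iterations from \(\sqrt3\) give a value below \(0.44<1/\sqrt3\). So the leads at which the agent continues form an interval of at most nine integers.

The agent thus learns no more than by sampling until the lead hits one of two boundaries at distance ten from each other. The most accurate such plan stops at \(\pm5\). No rule, whatever its stakes, brings the error below \(1/(1+3^5)=1/244\). If instead \(c=\frac15\), any accuracy can be bought, and Theorem~\ref{Price} gives a price of about \(0.323\) per observation.

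\section{Scoring Rules with Unrestricted Stakes}
\label{sec:threshold}
In this section only, the model is more general in two respects. First, the utility \(u:\R\to\R\) is any twice continuously differentiable function with \(u'>0\) and \(u''\leq0\). Second, before each observation the agent privately selects an experiment \(e\) from a finite set, and may condition this choice on the history. Experiment \(e\) has cost \(c_e>0\), distinct full-support distributions \(P^e_1,\ldots,P^e_m\) on \(\Y\), and Chernoff information \(C_e\). Parts (a), (b) and (d) of Lemma~\ref{Basic} hold with the same proofs once \(\rho\) and \(\beta\) are minimised over experiments. Define
\[
\theta^*:=\max_e\frac{C_e}{c_e}.
\]

For a report \(r\), select a most likely state \(i^+(r)\) and a least likely state \(i^-(r)\neq i^+(r)\). The \emph{exclusion rule} with fine \(B>0\) pays \(1\) if \(X=i^+(r)\), pays \(-B\) if \(X=i^-(r)\), and pays \(0\) otherwise.

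\begin{theorem}[Threshold for learning]
\label{Threshold}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that \(-u''/u'\leq\theta^*\) everywhere, and let \(\varepsilon>0\). Under the exclusion rule, truthful reporting is optimal and an optimal strategy exists. For all sufficiently large \(B\), every optimal strategy satisfies \(\Pr(i^+(r)\neq X)\leq\varepsilon\).
\item Suppose that \(-u''/u'\geq\theta>\theta^*\) everywhere. There is an integer \(\ell\), depending only on \(\theta\), the experiments and their costs, such that every strategy induced by any scoring rule satisfies
\[
\E[\tau]\leq\ell\rho^{-\ell}
\qquad\text{and}\qquad
\err(\sigma)\geq p_*\rho^\ell.
\]
\end{enumerate}
In particular, with exponential utility and one experiment, arbitrarily small error can be induced if and only if \(\theta c\leq C\).
\end{theorem}

\begin{proof}
\noindent\emph{Part (a).}
A truthful report maximises the probability of the bonus and minimises the probability of the fine. It is therefore optimal, and every optimal report does both. Hence \(\Pr(i^+(r)\neq X)=\err(\sigma)\) for every optimal strategy, and one exists by Lemma~\ref{Basic}(d).

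Fix an experiment with \(C_e=\theta^*c_e\) and drop its index. Let \(\omega_n:=\sum_{w\in\Y^n}\min_jP_j(w)\). We claim that
\begin{equation}
e^{nC}\omega_n\longrightarrow0.
\label{eq:omega}
\end{equation}
Let \(\alpha\) maximise \(D\). Since \(C>0\), there are \(i\neq j\) with \(\gamma:=\min\{\alpha_i,\alpha_j\}>0\). Writing \(S(w):=\log(P_i(w)/P_j(w))\), we have
\[
\min_kP_k(w)\leq e^{-\gamma|S(w)|}\prod_kP_k(w)^{\alpha_k}=e^{-\gamma|S(w)|}e^{-nC}P_\alpha(w).
\]
Under \(P_\alpha\), the variable \(S\) is a sum of \(n\) independent, identically distributed, bounded and nonconstant terms. By the central limit theorem, \(|S|\to\infty\) in probability. Summing over \(w\) proves \eqref{eq:omega}.

Put \(\Delta_B:=u(0)-u(-B)\geq Bu'(0)\). The bound on risk aversion gives \(u'(z-cn)\leq e^{nC}u'(z)\), and hence \(u(-cn)-u(-cn-B)\leq e^{nC}\Delta_B\). An agent who takes \(n\) observations of the fixed experiment and reports truthfully is fined with probability at most \(\omega_n\). This yields expected utility at least \(u(-cn)-e^{nC}\omega_n\Delta_B\). On the other hand, a strategy that is fined with probability \(\varphi\) yields at most \(u(1)-\varphi\Delta_B\). Every optimal strategy therefore satisfies
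\[
\varphi\leq e^{nC}\omega_n+\frac{u(1)-u(-cn)}{\Delta_B}\qquad\text{for every }n.
\]
Thus \(\varphi\to0\) as \(B\to\infty\), uniformly over optimal strategies.

A strategy that stops at some history of length at most \(N\) has \(\varphi\geq p_*\rho^N\). So, for each \(N\) and all large \(B\), every optimal strategy has \(\tau>N\) surely. Lemma~\ref{Basic}(b) completes the proof of (a).

\medskip
\noindent\emph{Part (b).}
Now \(u'(z-k)\geq e^{\theta k}u'(z)\) for \(k\geq0\). The disutility \(\psi(z):=\int_z^\infty u'(t)\,dt\) is therefore finite and positive, and
\begin{equation}
\psi(z-k)\geq e^{\theta k}\psi(z).
\label{eq:psi}
\end{equation}
The agent minimises the expectation of \(\psi\).

Suppose that an optimal strategy \(\sigma\) has an \(\ell\)-deep history \(h\). Let \(q\) be the posterior at \(h\) and \(W\in(0,\infty)\) the conditional expected disutility. For \(w\in\Y^\ell\), let \(P_i(w)\) be the probability in state \(i\) that the next \(\ell\) observations under \(\sigma\) are \(w\), and let \(\kappa(w)\) be their cost.

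At \(h\), the agent could skip these observations, pretend to have seen \(w\), and continue as \(\sigma\) does after \(hw\). Let \(W_i(w)\) be the expected disutility of this deviation in state \(i\). Optimality gives \(\sum_iq_iW_i(w)\geq W\) for every \(w\). In each state, the deviation produces the same payoff distribution as \(\sigma\) does after \(hw\), except that it saves \(\kappa(w)\). By \eqref{eq:psi},
\begin{equation}
W\geq\sum_we^{\theta\kappa(w)}\sum_iq_iP_i(w)W_i(w)
\geq W\sum_we^{\theta\kappa(w)}\min_iP_i(w).
\label{eq:fabricate}
\end{equation}

We show that the last sum exceeds \(1\) for large \(\ell\). By \eqref{eq:C} and continuity, there are \(\delta>0\) and full-support distributions \(\nu^e\) with \(\KL(\nu^e\|P^e_i)\leq\theta c_e-\delta\) for all \(e\) and \(i\). Draw \(w=(y_1,\ldots,y_\ell)\) by sampling \(y_t\) from \(\nu^{e_t}\), where \(e_t\) is the experiment selected by \(\sigma\). The sum then equals \(\E_\nu[\exp(\min_iS_i)]\), where
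\[
S_i:=\sum_{t=1}^\ell\Bigl(\theta c_{e_t}+\log\frac{P_i^{e_t}(y_t)}{\nu^{e_t}(y_t)}\Bigr).
\]
Each summand has conditional mean at least \(\delta\) and absolute value at most some constant \(M\). Hence \(S_i\) is at least \(\delta\ell\) plus a centred variable with variance at most \(M^2\ell\). It follows that \(\E_\nu[\min_iS_i]\geq\delta\ell-mM\sqrt\ell\). For \(\ell>(mM/\delta)^2\), Jensen's inequality makes the sum larger than \(1\), contradicting \eqref{eq:fabricate}.

For this \(\ell\), no history is \(\ell\)-deep, and Lemma~\ref{Basic}(a) bounds \(\E[\tau]\). The strategy also stops at some history of length less than \(\ell\). That history alone contributes at least \(p_*\rho^\ell\) to the error.
\end{proof}

\begin{remark}
The quantity \(C\) is at least the \emph{largest} Chernoff information between two states. Two nearly identical states therefore do not obstruct learning, provided that a third state is easy enough to distinguish from them. The agent samples to avoid the fine, and the same observations eventually separate the two similar states.
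\end{remark}

\section{Optimal Scoring Rules under a Participation Constraint}
\label{sec:price}
We return to one experiment and exponential utility, and assume that \(0<\theta c<C\). The agent has an outside option of zero, so participation requires \(\CE(s,\sigma)\geq0\). Define
\[
\Lambda:=\{\alpha\in\Delta(\X)\mid D(\alpha)\geq\theta c\},
\qquad
\pi_i:=\frac1\theta\min_{\alpha\in\Lambda}\alpha\cdot d_i.
\]
The set \(\Lambda\) is nonempty, compact and convex. From now on, \(K\) denotes a positive constant that may change from line to line. It may depend on \(p\), the \(P_i\), \(\theta\), \(c\) and a tolerance \(\eta\), but never on the rule, the strategy or the budget.

\begin{theorem}[Price of an observation]
\label{Price}
Let \(0<\theta c<C\). For every \(\eta>0\) there is a constant \(K\) with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If a scoring rule \(s\) induces a strategy \(\sigma\), then in every state \(i\),
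\[
\E_i[s(r,i)]\geq\CE(s,\sigma)+(\pi_i-\eta)\,\E_i[\tau]-K.
\]
\item For every bounded stopping time \(\tau\), there is a \(\theta\)-proper rule \(s\) that induces stopping at \(\tau\) and reporting truthfully, gives certainty equivalent zero, and satisfies in every state \(i\),
\[
\E_i[s(Q_\tau,i)]\leq(\pi_i+\eta)\,\E_i[\tau]+K.
\]
\end{enumerate}
\end{theorem}

For example, the least expected payment that buys \(n\) observations is \(n\sum_ip_i\pi_i+o(n)\). If research were observable, it would be \(nc\).

\subsection{Optimal Structure}
We construct a rule under which the gain from each observation exactly offsets its cost.

\begin{proof}[Proof of Theorem~\ref{Price}(b)]
For each state \(k\), we first choose \(\alpha^k\in\Delta(\X)\) with positive coordinates such that
\begin{equation}
D(\alpha^k)=\theta c,\qquad\alpha^k\cdot d_k\leq\theta(\pi_k+\eta).
\label{eq:weights}
\end{equation}
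Since \(\theta c<C\), some interior point of \(\Delta(\X)\) has \(D>\theta c\). Mixing a small amount of this point into a minimiser for \(\pi_k\) gives an interior point that has \(D>\theta c\) and satisfies the inequality in \eqref{eq:weights}. Now move this point towards \(e_k\) until \(D=\theta c\). It remains interior because \(D(e_k)=0\), and \(\alpha\cdot d_k\) decreases because \(d_{kk}=0\).

Define
\[
G(q):=\frac1m\sum_{k=1}^m\frac{g_{\alpha^k}(q)}{g_{\alpha^k}(p)},
\]
and, for interior reports \(r\),
\begin{equation}
s^*(r,i):=-\frac1\theta\log\partial_iG(r)
=-\frac1\theta\log\Biggl[\frac1{m\,r_i}\sum_{k=1}^m\alpha^k_i\prod_j\Bigl(\frac{r_j}{p_j}\Bigr)^{\alpha^k_j}\Biggr].
\label{eq:rule}
\end{equation}
By \eqref{eq:amgm}, \(q\cdot\nabla G(r)\geq G(q)\) for every belief \(q\), with equality exactly when \(q=r\).

Let \(\mathcal R\) be the finite set of values of \(Q_\tau\). For any report \(r\), set \(s(r,\cdot):=s^*(r',\cdot)\), where \(r'\in\mathcal R\) minimises \(r\cdot\nabla G(r')\). This rule is bounded and \(\theta\)-proper, and it agrees with \(s^*\) on \(\mathcal R\).

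By \eqref{eq:eigen} and \eqref{eq:weights}, \(M_n:=e^{\theta cn}G(Q_n)\) is a martingale with \(M_0=1\). Consider any strategy, with stopping time \(\tau'\). If \(\E[e^{\theta c\tau'}]=\infty\), its disutility is infinite. Otherwise, \(M_{\tau'\wedge n}\) is dominated by a multiple of \(e^{\theta c\tau'}\), so \(\E[M_{\tau'}]=1\). The disutility is then
\[
\E\bigl[e^{\theta c\tau'}Q_{\tau'}\cdot A(r)\bigr]\geq\E[M_{\tau'}]=1.
\]
Equality holds when the agent stops at \(\tau\) and reports truthfully. This strategy is therefore optimal and has certainty equivalent zero.

Keeping only the term \(k=i\) in \eqref{eq:rule} and applying Bayes' rule gives
\[
\theta s(Q_\tau,i)\leq\log\frac{m\,p_i}{\alpha^i_i}+\sum_j\alpha^i_j\log\frac{P_i(h_\tau)}{P_j(h_\tau)}.
\]
By Wald's identity, the last sum has expectation \((\alpha^i\cdot d_i)\E_i[\tau]\) in state \(i\). Together with \eqref{eq:weights}, this proves the bound.
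\end{proof}

\begin{remark}
The payments \eqref{eq:rule} do not depend on the sampling plan. The plan determines only which reports are offered. The agent may have other optimal strategies, but the proof shows that each of them ends at a posterior in \(\mathcal R\) and selects the payments intended for that posterior.
\end{remark}

\subsection{A Lower Bound for Every Scoring Rule}
Fix a rule and a strategy that it induces. We study the value function in logarithmic coordinates:
\[
v(z):=\log V(e^{z_1},\ldots,e^{z_m}),\qquad z(h):=(\log L_j(h))_{j\in\X}.
\]
The function \(v\) is nondecreasing and satisfies \(v(z+t\one)=v(z)+t\), where \(\one=(1,\ldots,1)\). It is therefore \(1\)-Lipschitz in the maximum norm.

If \(V=g_\alpha\), then \(v\) has slope \(\alpha\), and an observation is worth its cost exactly when \(\alpha\in\Lambda\). The next lemma shows that, at deep histories and over long distances, every value function obeys the same restriction.

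\begin{lemma}[Slope of the value function]
\label{Slope}
Let \(\zeta\in\R^m\) and \(b>\max_{\alpha\in\Lambda}\alpha\cdot\zeta\). There are \(\lambda>0\) and \(k_0\), independent of the rule and the induced strategy, such that for every integer \(k\geq k_0\) and every \(\lceil\lambda k\rceil\)-deep history \(h\),
\[
v(z(h)+k\zeta)\leq v(z(h))+kb.
\]
\end{lemma}

\begin{proof}
Let \(\mathcal S\) be the set of \(x\in\R^m\) for which there exist \(t\in[0,1]\) and \(\nu\in\Delta(\Y)\) with
\begin{equation}
x_j\leq(1-t)(b-\zeta_j)+t\bigl(\theta c-\KL(\nu\|P_j)\bigr)\qquad\text{for all }j.
\label{eq:S}
\end{equation}
This set is convex, because \(t\KL(\nu\|P_j)\) is a convex function of \((t,t\nu)\).

Suppose that \(\mathcal S\) contains no vector with all coordinates positive. Separating it from the open positive orthant gives \(\alpha\in\Delta(\X)\) with \(\alpha\cdot x\leq0\) on \(\mathcal S\). Taking \(t=0\) yields \(b\leq\alpha\cdot\zeta\). Taking \(t=1\) and \(\nu=P_\alpha\) yields \(\theta c\leq D(\alpha)\), by \eqref{eq:gibbs}. These two inequalities contradict the choice of \(b\).

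Hence, for some \(t\) and \(\nu\), the right-hand side of \eqref{eq:S} is positive for all \(j\). By continuity we may take \(0<t<1\). With \(\lambda:=t/(1-t)\),
\begin{equation}
\zeta_j-b<\lambda\bigl(\theta c-\KL(\nu\|P_j)\bigr)\qquad\text{for all }j.
\label{eq:dual}
\end{equation}

Put \(\ell:=\lceil\lambda k\rceil\). Choose empirical distributions \(\nu_\ell\) with denominator \(\ell\) that converge to \(\nu\). Let \(T\subseteq\Y^\ell\) consist of the sequences with empirical distribution \(\nu_\ell\). The standard estimate for such a set \citep[Theorem~11.1.4]{CoverThomas2006} is
\[
P_j(T)\geq(\ell+1)^{-|\Y|}e^{-\ell\KL(\nu_\ell\|P_j)}.
\]
By \eqref{eq:dual}, for all large \(k\) and all \(j\) we have \(e^{\theta c\ell}P_j(T)\geq e^{k(\zeta_j-b)}\).

All sequences in \(T\) have the same vector of likelihoods. Using \eqref{eq:deep}, then homogeneity, and then monotonicity,
\[
\begin{aligned}
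V(L(h))&\geq e^{\theta c\ell}\sum_{w\in T}V(L(hw))\\
&=V\Bigl(\bigl(L_j(h)\,e^{\theta c\ell}P_j(T)\bigr)_j\Bigr)
\geq e^{-kb}\,V\Bigl(\bigl(L_j(h)\,e^{k\zeta_j}\bigr)_j\Bigr).
\end{aligned}
\]
Taking logarithms proves the lemma.
\end{proof}

We now add up this restriction along the agent's path. Define
\[
\Phi_i(h):=v(z(h))-\log P_i(h),\qquad
\mu_i^-:=\min_{\alpha\in\Lambda}\alpha\cdot d_i=\theta\pi_i,\qquad
\mu_i^+:=\max_{\alpha\in\Lambda}\alpha\cdot d_i.
\]
At the empty history, \(\Phi_i\) equals \(\log V(p)\).

\begin{lemma}[Drift of the value function]
\label{Drift}
For every \(\eta>0\) there is a constant \(K\) such that, for every rule, induced strategy and state \(i\),
\[
-(\mu_i^++\eta)\,\E_i[\tau]-K
\leq\E_i[\Phi_i(h_\tau)]-\log V(p)
\leq-(\mu_i^--\eta)\,\E_i[\tau]+K.
\]
\end{lemma}

\begin{proof}
For a sequence \(w\), let \(Z_j(w):=\log(P_i(w)/P_j(w))\). Since \(z(hw)+Z(w)=z(h)+\one\log P_i(w)\),
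\begin{equation}
\begin{aligned}
\Phi_i(hw)-\Phi_i(h)&=v\bigl(z(h)-Z(w)\bigr)-v\bigl(z(h)\bigr)\\
&=v\bigl(z(hw)\bigr)-v\bigl(z(hw)+Z(w)\bigr).
\end{aligned}
\label{eq:increment}
\end{equation}
In particular, one observation changes \(\Phi_i\) by at most \(\log(1/\rho)\).

We apply Lemma~\ref{Slope} to the two pairs
\[
(\zeta,b)=\bigl(-d_i,\,-\mu_i^-+\tfrac\eta2\bigr)
\qquad\text{and}\qquad
(\zeta,b)=\bigl(d_i,\,\mu_i^++\tfrac\eta2\bigr).
\]
Fix \(k\) large enough for both. By the law of large numbers, we may also require \(\E_i\|Z(w)-kd_i\|_\infty\leq k\eta/2\) when \(w\) consists of \(k\) observations. Let \(\ell\) be the larger of the two depths in Lemma~\ref{Slope}, and put \(N:=k+\ell\).

If \(h\) is \(N\)-deep, then \(h\) and every \(hw\) with \(w\in\Y^k\) are \(\ell\)-deep. Use the first pair at \(h\) in the first line of \eqref{eq:increment}, and the second pair at \(hw\) in the second line. Since \(v\) is \(1\)-Lipschitz, taking expectations over \(w\) gives
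\begin{equation}
-k(\mu_i^++\eta)\leq\E_i\bigl[\Phi_i(hw)-\Phi_i(h)\bigr]\leq-k(\mu_i^--\eta).
\label{eq:block}
\end{equation}

Divide the agent's observations into consecutive blocks of length \(k\), the last of which may be shorter. Let \(J\) count the blocks that start at an \(N\)-deep history, and let \(J'\) count the others. Then \(kJ\leq\tau\leq kJ+kJ'\), and \(\E_i[J']\leq N\rho^{-N}\) by Lemma~\ref{Basic}(a). Conditional on its starting history, a block of the first kind satisfies \eqref{eq:block}. A block of the second kind changes \(\Phi_i\) by at most \(k\log(1/\rho)\). The increments are bounded and \(\E_i[\tau]<\infty\), so we may sum their expectations over blocks. This gives both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Price}(a)]
By \eqref{eq:stop}, \(V(L(h_\tau))\geq p_iP_i(h_\tau)e^{-\theta s(r,i)}\). Equivalently,
\begin{equation}
\theta s(r,i)\geq\log p_i-\Phi_i(h_\tau).
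\label{eq:payment}
\end{equation}
Take expectations in state \(i\) and apply the upper bound of Lemma~\ref{Drift} with tolerance \(\theta\eta\). Since \(\mu_i^-=\theta\pi_i\) and \(\log V(p)=-\theta\CE(s,\sigma)\), dividing by \(\theta\) proves the claim.
\end{proof}

\subsection{The Cost of an Accurate Forecast}
Let \(\Pi(\varepsilon)\) be the infimum of the expected payment over all rules and induced strategies with \(\CE(s,\sigma)\geq0\) and \(\err(\sigma)\leq\varepsilon\).

\begin{corollary}[Cost of accuracy]
\label{Accuracy}
If \(0<\theta c<C\), then
\[
\lim_{\varepsilon\to0^+}\frac{\Pi(\varepsilon)}{\log(1/\varepsilon)}
=\sum_{i=1}^m\frac{p_i\,\pi_i}{\min_{j\neq i}d_{ij}}.
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{Price}(a) and Lemma~\ref{Basic}(c) by letting \(\varepsilon\to0\) and then \(\eta\to0\).

For the upper bound we use the sequential test of \citet{BaumVeeravalli1994}. Let \(\tau\) be the first time at which some state has posterior probability at least \(1-\varepsilon/2\). Put \(t:=\log(2/(\varepsilon p_*))\) and \(\kappa_i:=\min_{j\neq i}d_{ij}\), and take \(0<\eta<\min_i\kappa_i\). If \(\log(P_i(h_n)/P_j(h_n))\geq t\) for all \(j\neq i\), then \(\tau\leq n\). Hoeffding's inequality therefore gives \(\Pr_i(\tau>n)\leq me^{-n/K}\) whenever \(n\geq t/(\kappa_i-\eta)\). Hence \(\E_i[\tau]\leq t/(\kappa_i-\eta)+K\).

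Choose \(N\) with \(\Pr(\tau>N)\leq\varepsilon/2\). The bounded stopping time \(\tau\wedge N\) has error at most \(\varepsilon\). Apply Theorem~\ref{Price}(b) to it, and let \(\varepsilon\to0\) and then \(\eta\to0\).
\end{proof}

\subsection{Risk Premium and Risk-Neutral Limit}
\begin{corollary}[Risk premium]
\label{Premium}
For \(0<\theta c<C\),
\[
\pi_i=c+\frac1\theta\min\bigl\{\KL(P_i\|P_\alpha)\mid\alpha\in\Delta(\X),\ D(\alpha)=\theta c\bigr\}.
\]
The price \(\pi_i\) is nondecreasing in \(\theta\), tends to \(c\) as \(\theta\to0^+\), and stays bounded as \(\theta c\) increases to \(C\).
\end{corollary}

\begin{proof}
By \eqref{eq:gibbs}, \(\alpha\cdot d_i=D(\alpha)+\KL(P_i\|P_\alpha)\), which is positive on \(\Lambda\). If \(D(\alpha)>\theta c\), a small move towards \(e_i\) stays in \(\Lambda\) and strictly lowers \(\alpha\cdot d_i\). Every minimiser thus has \(D(\alpha)=\theta c\), which gives the formula.

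If \(\alpha\) is feasible at \(\theta\) and \(0<t<1\), concavity of \(D\) makes \(t\alpha+(1-t)e_i\) feasible at \(t\theta\), with the same price. This proves monotonicity. For \(j\neq i\), we have \(D((1-t)e_i+te_j)=td_{ij}+O(t^2)\). This point is therefore feasible for some \(t=\theta c/d_{ij}+O(\theta^2)\), so \(\pi_i\leq c+O(\theta)\). Finally, \(\pi_i\leq\max_jd_{ij}/\theta\).
\end{proof}

\begin{remark}
The price does not diverge at the threshold, although large samples cannot be bought beyond it. With two states, the premium \(\pi_i-c\) is always positive. With more states it can vanish. Suppose that the agent tosses a coin whose bias is \(\frac14\), \(\frac12\) or \(\frac34\). Then \(C=\log(2/\sqrt3)\), and the weights \(\alpha=(t,1-2t,t)\) give \(P_\alpha=P_2\) and \(D(\alpha)=2tC\). Hence \(\pi_2=c\) throughout \(0<\theta c<C\).
\end{remark}

\section{Optimal Scoring Rules under Payment Bounds}
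\label{sec:budget}
We now impose the payment constraint of \citet{LiEtAl2022} and \citet{LiuSaona2026}, with budget \(B\). Let \(\varepsilon_\theta(B)\) be the infimum of \(\err(\sigma)\) over strategies induced by rules with \(0\leq s\leq B\). Participation is automatic, since the agent can report without sampling.

\subsection{Finitely Many States}
\begin{theorem}[Accuracy under payment bounds]
\label{Budget}
Let \(\theta>0\). For all sufficiently large \(B\):
\begin{enumerate}[label=(\alph*)]
\item \(\varepsilon_\theta(B)\geq e^{-\theta B}/K\);
\item if \(\theta c<\beta\), then \(\varepsilon_\theta(B)\leq Ke^{-\theta B}\);
\item if \(\theta c<C\), then \(\varepsilon_\theta(B)\leq Ke^{-B/K}\).
\end{enumerate}
The bounds in (b) and (c) are achieved by strictly \(\theta\)-proper rules, under every optimal strategy of the agent.
\end{theorem}

\begin{proof}
\noindent\emph{Part (a).}
Suppose that an induced strategy continues at posterior \(q\). Fix a state \(i\) and let \(a_i:=\inf_rA_i(r)\). Continuing costs at least \(c\). Alternatively, the agent could stop and make a report that is nearly best in state \(i\). Since \(A_j\leq1\) for all \(j\),
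\[
e^{\theta c}q_ia_i\leq V(q)\leq q_ia_i+(1-q_i).
\]
Eliminating \(a_i\) gives
\begin{equation}
(1-e^{-\theta c})\,V(q)\leq1-q_i\qquad\text{for every }i.
\label{eq:continue}
\end{equation}
Also \(V(q)\geq e^{-\theta B}\). Applying these bounds just before the last observation and using \eqref{eq:step}, we obtain
\[
1-\max_iQ_{\tau,i}\geq\rho\,(1-e^{-\theta c})\,e^{-\theta B}.
\]
If the agent never samples, the error is at least \(p_*\).

\medskip
\noindent\emph{Construction for (b) and (c).}
Let \(G\) be a finite sum of functions \(g_\alpha\), each with \(D(\alpha)>\theta c\). By \eqref{eq:eigen}, there is \(b<1\) such that \(e^{\theta c}\E[G(Q')]\leq bG(q)\), where \(Q'\) is the posterior after one observation from belief \(q\). For \(\delta\in(0,1)\), define
\[
A_i(r):=\partial_iG(r+\delta\one)+\delta\sum_k\partial_kG(r+\delta\one).
\]
By \eqref{eq:amgm}, for all beliefs \(q\) and \(r\),
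\[
q\cdot A(r)=(q+\delta\one)\cdot\nabla G(r+\delta\one)\geq G(q+\delta\one),
\]
with equality at \(r=q\). For both choices of \(G\) below, equality forces \(q+\delta\one\) and \(r+\delta\one\) to be proportional, and hence equal. The rule \(-\frac1\theta\log A_i(r)\) is then strictly \(\theta\)-proper, and an optimal strategy exists by Lemma~\ref{Basic}(d).

Each \(A_i(r)\) is \(1+m\delta\) times an average of partial derivatives of \(G\) at a point of \([\delta,2]^m\). Let \(\Gamma(\delta)\) be the ratio of the largest to the smallest value of these derivatives, over all coordinates and all points of this cube. If \(\Gamma(\delta)\leq e^{\theta B}\), adding a constant places the payments in \([0,B]\) without changing behaviour.

If an optimal strategy stops at \(q\), stopping is no worse than taking exactly one more observation. Therefore
\begin{equation}
G(q)\leq G(q+\delta\one)\leq e^{\theta c}\,\E[G(Q'+\delta\one)].
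\label{eq:onestep}
\end{equation}

\medskip
\noindent\emph{Part (b).}
Take \(G(q)=\sum_{i<j}\sqrt{q_iq_j}\), which is allowed because \(\theta c<\beta\). Then \(\Gamma(\delta)\leq2/\delta\), so we set \(\delta=2e^{-\theta B}\). On the simplex, \(G(q+\delta\one)\leq G(q)+m^2\sqrt{2\delta}\). By \eqref{eq:onestep}, the agent stops only where \((1-b)G(q)\leq K\sqrt\delta\). If \(i\) is a most likely state, then
\[
G(q)\geq\sqrt{q_i}\sum_{j\neq i}\sqrt{q_j}\geq\sqrt{(1-q_i)/m}.
\]
Hence \(1-\max_iQ_{\tau,i}\leq K\delta\) almost surely.

\medskip
\noindent\emph{Part (c).}
Take \(G=g_\alpha\) for an interior \(\alpha\) with \(D(\alpha)>\theta c\). By \eqref{eq:step},
\[
G(Q'+\delta\one)\leq\Bigl(1+\frac{\delta}{\rho\min_iq_i}\Bigr)G(Q').
\]
So \eqref{eq:onestep} gives \(1\leq b\,(1+\delta/(\rho\min_iq_i))\) at every stopping belief, that is,
\begin{equation}
\min_iQ_{\tau,i}\leq K\delta.
\label{eq:small}
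\end{equation}
Here \(\Gamma(\delta)\leq K\delta^{-2}\), so we can take \(\delta=Ke^{-\theta B/2}\). Since \(\min_iQ_{n,i}\geq p_*\rho^n\), inequality \eqref{eq:small} forces \(\tau\geq B/K\) for large \(B\). Lemma~\ref{Basic}(b) gives the bound.
\end{proof}

\subsection{Binary States}
With two states, Lemma~\ref{Drift} determines the exponent everywhere below the threshold.

\begin{theorem}[Optimal error exponent]
\label{Binary}
Let \(m=2\) and \(0<\theta c<C\), and put \(a:=\min_{\alpha\in\Lambda}\max\{\alpha_1,\alpha_2\}\). Then
\[
\lim_{B\to\infty}\frac1B\log\frac1{\varepsilon_\theta(B)}=\frac{\theta}{2a}.
\]
In particular, the exponent equals \(\theta\) if and only if \(\theta c\leq\beta\). It is achieved by strictly \(\theta\)-proper rules, under every optimal strategy of the agent.
\end{theorem}

\begin{proof}
\noindent\emph{Construction.}
Use the rule from Theorem~\ref{Budget}(c). Since \(\theta c<C\) and \(D\) is concave, we can choose \(\alpha\) with \(D(\alpha)>\theta c\) and \(a':=\max\{\alpha_1,\alpha_2\}\leq a+\eta\). The partial derivatives of \(g_\alpha\) at \(x\) are \(\alpha_1(x_2/x_1)^{\alpha_2}\) and \(\alpha_2(x_1/x_2)^{\alpha_1}\). Hence \(\Gamma(\delta)\leq K\delta^{-2a'}\), and we can take \(\delta=Ke^{-\theta B/(2a')}\). With two states, \eqref{eq:small} bounds the error by \(K\delta\). Letting \(\eta\) decrease to zero sufficiently slowly as \(B\) grows achieves the exponent \(\theta/(2a)\).

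\medskip
\noindent\emph{Optimality.}
We have \(a=\frac12\) exactly when \(\theta c\leq\beta\), and in that case Theorem~\ref{Budget}(a) applies. Otherwise \(\Lambda\) is an interval that omits \((\frac12,\frac12)\). Label the states so that \(\min_{\alpha\in\Lambda}\alpha_1=a>\frac12\). Then
\[
\mu_2^-=a\,d_{21},\qquad\mu_1^+=(1-a)\,d_{12}.
\]

Take a rule with payments in \([0,B]\) and an induced strategy. We may assume that the agent samples at least once. In state \(2\), inequality \eqref{eq:payment} and the upper bound of Lemma~\ref{Drift} give
\begin{equation}
\theta B\geq-\log V(p)+(a\,d_{21}-\eta)\,\E_2[\tau]-K.
\label{eq:state2}
\end{equation}

At a history \(h\) where the agent continues, \eqref{eq:continue} gives \((1-e^{-\theta c})V(L(h))\leq L_2(h)\). Therefore
\[
\Phi_1(h)\leq K-\log\frac{P_1(h)}{P_2(h)}.
\]
One observation changes each side by at most \(\log(1/\rho)\), so the same inequality holds at \(h_\tau\) with a larger constant. Wald's identity yields \(\E_1[\Phi_1(h_\tau)]\leq K-d_{12}\E_1[\tau]\). Comparing this with the lower bound of Lemma~\ref{Drift},
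\begin{equation}
-\log V(p)\geq(a\,d_{12}-\eta)\,\E_1[\tau]-K.
\label{eq:state1}
\end{equation}

For small \(\eta\), combining \eqref{eq:state2}, \eqref{eq:state1} and Lemma~\ref{Basic}(c) gives
\[
\theta B\geq\Bigl(2a-\frac\eta{d_{12}}-\frac\eta{d_{21}}\Bigr)\log\frac1{\err(\sigma)}-K.
\]
Letting \(B\to\infty\) and then \(\eta\to0\) completes the proof.
\end{proof}

\begin{remark}
Since \(-\log V(p)=\theta\CE(s,\sigma)\), inequality \eqref{eq:state1} bounds from below the rent that the agent keeps when fines are forbidden. Inequality \eqref{eq:state2} says that the budget must cover this rent as well as the price \(\pi_2\) of each observation.
\end{remark}

\subsection{Risk-Neutral Benchmark}
The exponential rates require risk aversion. Let \(\varepsilon_0(B)\) be defined as above for \(u(z)=z\).

\begin{proposition}[Risk-neutral benchmark]
\label{Neutral}
For every \(B>0\), \(\varepsilon_0(B)\geq\min\{p_*,\rho c/B\}\).
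\end{proposition}

\begin{proof}
Suppose that the agent continues at posterior \(q\). Fix \(i\) and let \(\bar s:=\sup_rs(r,i)\). Ignoring sunk costs, continuing yields at most \(q_i\bar s+(1-q_i)B-c\). The supremum of what stopping yields is at least \(q_i\bar s\). Hence \(1-q_i\geq c/B\) for every \(i\). By \eqref{eq:step}, the error is at least \(\rho c/B\) if the agent samples at all. Otherwise it is at least \(p_*\).
\end{proof}

Risk aversion thus has two opposing effects. Losing the prize multiplies the agent's disutility by \(e^{\theta B}\), so even a very small chance of error matters. But \(n\) further observations multiply it by \(e^{\theta cn}\), while the chance of a sample that excludes no state decays at the exponential rate \(C\). The comparison of \(\theta c\) with \(C\) decides whether continued sampling is worthwhile.

\section{Conclusion}
\label{sec:conclusion}
When a risk-averse agent pays for research in money, the Chernoff information per unit of cost decides whether arbitrary accuracy can be bought. Below the threshold, the set \(\Lambda\) determines the price of an observation for any finite number of states, and the optimal error exponent under payment bounds for two states. We have not determined the price at \(\theta c=C\), or the exact exponent under payment bounds when \(m\geq3\) and \(\beta\leq\theta c<C\). The price is also unknown when the agent chooses among several experiments, or when the principal can demand reports while the research is under way.

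\end{document}
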